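# Robust Control and Concave Minimization: Short Proofs of Equivalence and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Apkarian and Tuan reduced scaled robust control synthesis to the search for a zero of a concave function under LMI (Linear Matrix Inequality) constraints, and showed that a simplicial algorithm solves the resulting problem globally. We give short, self-contained proofs of both assertions. The controller is eliminated by extending an orthogonal basis, and the concave formulation is obtained by completing a square. Convergence, in the subsequential sense of the original proof, follows from the identity for the variance of a convex combination and a count of vertices. It assumes a closed feasible set, covered by an initial simplex on which the objective is continuous and concave. The argument does without Tuy's subdivision theorem and also gives an explicit iteration bound.

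**Key words.** Linear Matrix Inequalities, robust synthesis, concave minimization, simplicial branch and bound.

## 1 Introduction

Robust synthesis with constant scalings leads to LMIs coupled by one nonconvex equation,

$$(S+T)^{-1}=\Sigma+\Gamma. \tag{1}$$

The main result of Apkarian and Tuan [2] is that this problem can be solved globally by concave minimization. It has three parts:

- A controller exists exactly when the LMIs and (1) are solvable [2, Theorem 2.1].
- Equation (1), and more generally a bilinear equation, holds exactly when a concave function has a zero under one further LMI [2, Lemma 3.2 and Corollary 3.3].
- A simplicial algorithm finds such a zero, approaches one, or certifies that none exists [2, Theorem A.2].

The first part is quoted without proof in [2]. It follows from the elimination technique of Gahinet and Apkarian [3], or from its inertia version due to Helmersson [4]. In [5], Holicki and Scherer give a constructive proof of the latter that uses a separate dualization lemma. The second part is proved in [2] through a rank reformulation, a null space argument and a description of a hypograph.

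The third part rests on Tuy's subdivision theorem [13, Theorem 5.1]. This says that, along an infinite nested sequence of simplices generated by a normal rule, the solutions of the bounding programs accumulate at a vertex of the intersection. For polyhedral feasible sets, Locatelli and Raber [9] proved convergence without bisections, and Kuno and Buckland [8] found a simpler proof. That route is unavailable for general LMI sets, as Section 4.2 shows.

We prove all three parts from elementary linear algebra and compactness.

• **Elimination.** A closed loop is a negative subspace lying between two given subspaces, and one basis extension produces it. This is a coordinate-free form of the inertia argument of [4, 5]. The idea of a controller as an intermediate subspace comes from Willems and Trentelman [14]. The completion of the Lyapunov matrix is the standard one [10].

• **Concave representation.** The classical variational formula for the Schur complement (see Anderson and Trapp [1]) gives concavity, nonnegativity and the description of the zeros at once.

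• **Convergence.** This is the principal simplification. The variance of a subdivision point controls both the error of the lower bound and the shortening of the new edges. Hence a branch on which the error stays large has bounded length. No limit simplex, extreme point or infinite branch is needed. Shrinkage estimates for bisections and radial subdivisions go back to Kearfott [6] and Tuy [12], and our quadratic bound on a continuous function is Korovkin's device [7]. We have not seen them combined in this way.

Section 2 treats the control problem and Section 3 the concave program. Section 4 states the convergence theorem, which is proved in Appendix A.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $M^+$ for the pseudoinverse of a matrix, and $F^\perp$ for the Euclidean orthogonal complement of a subspace. A subspace is *negative* or *positive* for a quadratic form if the form is definite with that sign on it.

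## 2 Problem presentation and LMI characterization

Stack the uncertainty and performance channels as $v=(w_\Delta,w)$ and $e=(z_\Delta,z)$. The plant is

$$\dot x=Ax+Bv+B_2u,\qquad e=Cx+Dv+D_uu,\qquad y=C_2x+D_yv,$$

with $w_\Delta=\Delta(t)z_\Delta$. The matrix $\Delta$ is block diagonal, with square blocks that are repeated scalar or full. This structure is preserved by transposition.

The scaling set $S_{\boldsymbol\Delta}$ consists of the symmetric $S$ with $S\Delta=\Delta S$ for all structured $\Delta$. The set $T_{\boldsymbol\Delta}$ consists of the skew-symmetric $T$ with $T\Delta=\Delta^TT$ for all structured $\Delta$. For $\gamma>0$, put

$$s_{S,T}(v,e)=z_\Delta^TSz_\Delta+2w_\Delta^TTz_\Delta-w_\Delta^TSw_\Delta+\gamma^{-1}|z|^2-\gamma|w|^2 .$$

A controller is a linear map $\Theta:(x_K,y)\mapsto(\dot x_K,u)$. Write $\xi=(x,x_K)$. The *scaled Bounded Real Lemma conditions* ask for $P>0$, $0<S\in S_{\boldsymbol\Delta}$ and $T\in T_{\boldsymbol\Delta}$ such that

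$$2\xi^TP\dot\xi+s_{S,T}(v,e)<0\qquad\text{for all }(\xi,v)\ne0. \tag{2}$$

Here $\dot\xi$ and $e$ are computed with the controller connected and the $\Delta$ loop open. Inequality (2) is the Schur complement form of the closed-loop inequality of [2]. The last diagonal entry of that inequality is to be read as $-\gamma I$, as it is in [2, (8)–(9)].

Consider the following conditions on symmetric $X,Y$, on $S,\Sigma\in S_{\boldsymbol\Delta}$ and on $T,\Gamma\in T_{\boldsymbol\Delta}$:

$$2x^TX(Ax+Bv)+s_{S,T}(v,Cx+Dv)<0\quad\text{for }0\ne(x,v)\in\ker[\,C_2\ \ D_y\,], \tag{3}$$

$$2\mu^TY(A^T\mu+C^Tp)+s_{\Sigma,\Gamma}(p,B^T\mu+D^Tp)<0\quad\text{for }0\ne(\mu,p)\in\ker[\,B_2^T\ \ D_u^T\,], \tag{4}$$

$$\begin{bmatrix}X&I\\ I&Y\end{bmatrix}>0,\qquad S>0,\qquad \Sigma>0. \tag{5}$$

In (4), both arguments of $s_{\Sigma,\Gamma}$ are again split into uncertainty and performance parts. A Schur complement on the two positive terms of $s$ turns (3)–(5) into the LMIs [2, (8)–(11)].

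**Theorem 2.1** *A controller satisfying the scaled Bounded Real Lemma conditions exists if and only if (3)–(5) and (1) have a common solution.*

**Proof:** *Scalings.* Let $0<S\in S_{\boldsymbol\Delta}$ and $T\in T_{\boldsymbol\Delta}$. Then $S+T$ is invertible, and (1) defines a symmetric $\Sigma$ and a skew-symmetric $\Gamma$. Equation (1) and its transpose give $S\Sigma+T\Gamma=I$ and $S\Gamma+T\Sigma=0$. Therefore

$$\Sigma=(S+T^TS^{-1}T)^{-1}>0,\quad \Gamma=-S^{-1}T\Sigma,\quad
\begin{bmatrix}S&T^T\\ T&-S\end{bmatrix}^{-1}=\begin{bmatrix}\Sigma&\Gamma\\ \Gamma^T&-\Sigma\end{bmatrix}. \tag{6}$$

A structured $\Delta$ commutes with $S$ and is transposed when moved across $T$. So (6) also shows that $\Sigma\in S_{\boldsymbol\Delta}$ and $\Gamma\in T_{\boldsymbol\Delta}$.

*Controller.* Fix also $P>0$. Regard $h=(\xi,v)$ and $(\dot\xi,e)$ as independent variables, and let $Q$ be the matrix of the form in (2). It is nonsingular by (6). The form is nonnegative where $h=0$ and nonpositive where $(\dot\xi,e)=0$. Hence $Q$ has exactly $a=\dim h$ negative eigenvalues.

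Write the plant equations as $(\dot\xi,e)=\mathcal Ah+\mathcal B(\dot x_K,u)$ and $(x_K,y)=\mathcal Ch$. Define

$$E=\{(h,\mathcal Ah):\mathcal Ch=0\},\qquad F=\{(h,\mathcal Ah+\mathcal Br):h,r\text{ arbitrary}\},\qquad F'=Q^{-1}F^\perp .$$

Thus $F'$ is the $Q$-orthogonal complement of $F$. We claim that some $\Theta$ satisfies (2) if and only if $E$ is negative and $F'$ is positive.

If $\Theta$ satisfies (2), the graph $G$ of $\mathcal A+\mathcal B\Theta\mathcal C$ is negative, has dimension $a$, and satisfies $E\subset G\subset F$. Its $Q$-orthogonal complement contains $F'$ and is positive by the law of inertia.

Conversely, suppose that $E$ is negative and $F'$ is positive. They are $Q$-orthogonal to each other, so $Q$-orthogonal bases of the two extend to a $Q$-orthogonal basis of the whole space. Its $a$ negative vectors span a negative subspace $G$ with $E\subset G\subset F$. Since $G$ meets $\{h=0\}$ only at the origin, it is the graph of a map $\mathcal A+J$. The two inclusions say that $\ker\mathcal C\subset\ker J$ and $\operatorname{im}J\subset\operatorname{im}\mathcal B$. Hence $J=\mathcal B\Theta\mathcal C$ with $\Theta=\mathcal B^+J\mathcal C^+$, which proves the claim.

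Let $X$ and $Y$ be the plant-state blocks of $P$ and $P^{-1}$. On $E$ we have $x_K=\dot x_K=0$, so negativity of $E$ is (3). The space $F^\perp$ consists of the vectors

$$\xi=-(A^T\mu+C^Tp,\,0),\qquad v=-(B^T\mu+D^Tp),\qquad \dot\xi=(\mu,0),\qquad e=p,$$

with $B_2^T\mu+D_u^Tp=0$. By (6), the form $Q^{-1}$ at such a vector is minus the left side of (4). So positivity of $F'$ is (4).

*Lyapunov matrix.* The blocks of $P>0$ satisfy $Y>0$ and $X-Y^{-1}=P_{12}P_{22}^{-1}P_{12}^T\ge0$. Adding a small positive multiple of $I$ to $X$ preserves (3) and gives (5). Conversely, (5) gives $R=X-Y^{-1}>0$. Then $P=\begin{bmatrix}X&R\\ R&R\end{bmatrix}$ is positive definite, and the plant-state blocks of $P$ and $P^{-1}$ are $X$ and $Y$. ■

## 3 Bilinear constraints and concave programs

For a symmetric matrix $Z=\begin{bmatrix}Z_1&Z_3\\ Z_3^T&Z_2\end{bmatrix}$ with $Z_2>0$ or $Z\ge0$, let

$$f(Z)=\operatorname{Tr}(Z_1-Z_3Z_2^{+}Z_3^T).$$

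**Theorem 3.1 (Concave representation)** *The function $f$ is concave on $\{Z_2>0\}$. It is concave and nonnegative on $\{Z\ge0\}$. Let $H=[\,H_1\ \ H_2\,]$ be partitioned like $Z$, with $H_2$ of full column rank. Then every solution of*

$$\begin{bmatrix}Z&H^T\\ H&I\end{bmatrix}\ge0 \tag{7}$$

*has $Z_2>0$, and a solution with $f(Z)=0$ exists if and only if $H_1=H_2K$ for some $K$.*

**Proof:** On either domain, $K_0=Z_2^+Z_3^T$ satisfies $Z_2K_0=Z_3^T$. With $N_K=\begin{bmatrix}I\\ -K\end{bmatrix}$, completing the square gives

$$N_K^TZN_K=Z_1-Z_3K_0+(K-K_0)^TZ_2(K-K_0).$$

Consequently

$$f(Z)=\min_K\operatorname{Tr}(N_K^TZN_K). \tag{8}$$

This is a minimum of linear functions of $Z$, each nonnegative for $Z\ge0$. The first two assertions follow.

Inequality (7) means $Z\ge H^TH$. It implies $Z_2\ge H_2^TH_2>0$ and, by (8),

$$f(Z)\ \ge\ f(H^TH)=\min_K|H_1-H_2K|^2 .$$

Since $Z=H^TH$ satisfies (7), the last assertion follows. ■

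To represent a bilinear equation, take

$$H=\begin{bmatrix}W&LU\\ V^TR&I\end{bmatrix}.$$

The second block row of $H_1=H_2K$ forces $K=V^TR$, and the first then reads $W=LUV^TR$. This equation is therefore equivalent to the existence of $Z$ satisfying (7) and $f(Z)=0$.

The equivalence holds for each value of $(W,L,R)$. It thus persists when these matrices depend on decision variables subject to other constraints, and (7) is an LMI when the dependence is affine. This proves [2, Lemma 3.2].

### 3.1 Application to the robust control problem

**Corollary 3.2** *Consider the minimization of $f(Z)$ subject to (3)–(5) and (7), with*

$$H=\begin{bmatrix}(S+T)^T&I\\ I&(\Sigma+\Gamma)^T\end{bmatrix}.$$

*A solution of (3)–(5) satisfies (1) if and only if it extends to a feasible point with $f(Z)=0$. Every such point is a global minimizer. Such a point exists if and only if some controller satisfies the scaled Bounded Real Lemma conditions.*

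**Proof:** Here $H_1=H_2K$ means $K=(S+T)^T$ and $(\Sigma+\Gamma)^TK=I$, which is (1). Apply Theorems 3.1 and 2.1. ■

## 4 Global concave programming

Write $Z=(Z_1,\zeta)$ with $\zeta=(Z_2,Z_3)\in\mathbf R^N$, so that $f(Z)=\operatorname{Tr}Z_1+g(\zeta)$. Let $\mathcal X$ be the set of feasible $Z$. A *zero* is a point of $\mathcal X$ at which $f$ vanishes. Only two properties are used.

**(H1)** $\mathcal X$ is closed and convex, and $Z_1\ge0$ and $f\ge0$ on $\mathcal X$.

**(H2)** $g$ is continuous and concave on an $N$-simplex $M_0$ that contains the $\zeta$-component of every point of $\mathcal X$.

Hypothesis (H2) is the initialization of [2]. Closedness is tacit there, in taking optimal solutions of the bounding programs and in treating their limit as feasible. It holds when the strict LMIs are imposed with a margin and the variables obey a norm bound. If one assumes only that the feasible bounding programs have optimal solutions, our proof is unchanged and the limits lie in the closure of $\mathcal X$.

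### 4.1 Simplicial algorithm

Let $M\subset M_0$ be a simplex with vertices $u^1,\dots,u^{N+1}$, and let $\lambda_i$ be the barycentric coordinates of $\zeta\in M$. Concavity gives

$$\phi_M(Z):=\operatorname{Tr}Z_1+\sum_i\lambda_ig(u^i)\le f(Z).$$

The bound used in [2] is

$$\beta(M)=\min\{\phi_M(Z):\ Z\in\mathcal X,\ \zeta\in M,\ \operatorname{Tr}Z_1+\min_ig(u^i)\le0\}, \tag{9}$$

with $\min\emptyset=+\infty$. The feasible set of (9) is a closed subset of the compact set

$$\mathcal X_0=\{Z\in\mathcal X:\operatorname{Tr}Z_1\le-\min_{M_0}g\}.$$

When it is nonempty, let $Z(M)=(Z_1(M),\omega(M))$ be a minimizer.

*Splitting* $M$ at a point $p\in M$ that is not a vertex produces at most $N+1$ children, which cover $M$. Each child is obtained by substituting $p$ for one vertex that has positive weight in $p$. The *generation* of a simplex is its number of ancestors.

A *normal rule* is given by an infinite sequence of natural numbers $\pi_1<\pi_2<\cdots$. A simplex whose generation belongs to this sequence is *bisected*, that is, split at the midpoint of a longest edge. Any other simplex is split at $\omega(M)$.

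The algorithm starts with the list $\{M_0\}$ and a feasible incumbent. Iteration $k=0,1,\dots$ has five steps.

**Step 1.** Solve (9) for each new simplex in the list.

**Step 2.** Let the incumbent be the best feasible point found so far, with value $\nu_k$. Stop if $\nu_k=0$.

**Step 3.** Remove the simplices with $\beta(M)>0$.

**Step 4.** Stop if the list is empty.

**Step 5.** Select $M_k$ in the list and replace it by its children under the normal rule.

In [2], $M_k$ has the least bound in the list. We allow any selection.

**Theorem 4.1** *Assume (H1) and (H2).*

*(a) Every split is well defined. A stop at Step 2 yields a zero, and a stop at Step 4 proves that there is none.*

*(b) For each $\varepsilon>0$ there is $\kappa>0$ such that*

$$g(\zeta)-g(\zeta')\le\varepsilon/2+\kappa|\zeta-\zeta'|^2\qquad(\zeta,\zeta'\in M_0). \tag{10}$$

*For any such $\kappa$, put $m=N\lceil8\kappa\,(\operatorname{diam}M_0)^2/\varepsilon\rceil$. Within its first $(N+1)^{\pi_m}$ iterations, the algorithm stops or selects a simplex with $f(Z(M_k))<\varepsilon$.*

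*(c) If the algorithm never stops, a subsequence of the feasible points $Z(M_k)$ converges to a zero. Moreover $\nu_k\to0$, and every accumulation point of the incumbents is a zero.*

Parts (a) and (c) contain [2, Theorem A.2], whose convergent sequence is likewise a subsequence of the $Z(M_k)$.

### 4.2 Role of the bisections

Under (H1) and (H2), bisections cannot be omitted, even for an LMI set. The limitations of splitting only at $\omega(M)$ are also studied by Raber [11], and we claim no novelty for the phenomenon.

For $0<r\le1/4$, let $M(r)$ be the triangle with vertices $(\pm1,0)$ and $(r,r^2)$. Take

$$M_0=M(1/4),\qquad \mathcal X=\{Z_1=0,\ \zeta\in M_0,\ \zeta_2\ge\zeta_1^2\},\qquad g=1-2\zeta_1-\zeta_1^2+\zeta_2 .$$

On $\mathcal X$ we have $\zeta_1\le1/4$, so $f\ge1/2$ and there is no zero.

The interpolant on $M(r)$ is $-2\zeta_1+\zeta_2/r^2$. Over $\zeta_2\ge\zeta_1^2$ it has the unique minimizer $(r^2,r^4)$, which is interior to $M(r)$, and its minimum is $-r^2<0$. Thus $M(r)$ is never removed at Step 3, and splitting it at $\omega(M(r))$ produces $M(r^2)$. Without bisections, the algorithm never stops.

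## 5 Concluding remarks

The reduction of robust synthesis to a concave program needs only the law of inertia and formula (8). Convergence of the simplicial search needs only identity (11) below and a vertex count, and it does not depend on the order in which simplices are selected. The iteration bound is at least exponential in $N$, so it does not explain the small iteration counts reported in [2]. The Frank–Wolfe and conical procedures of [2] have not been considered here.

## A Convergence of the simplicial algorithm

Write $d(M)$ for the diameter of $M$. Define the *variance* of a point $p=\sum_i\lambda_iu^i$ of $M$ by

$$\sigma(M,p)=\sum_i\lambda_i|u^i-p|^2 .$$

Expanding the squares gives, for every $q\in M$,

$$|p-q|^2+\sigma(M,p)=\sum_i\lambda_i|u^i-q|^2\le d(M)^2. \tag{11}$$

In particular $\sigma(M,p)\le d(M)^2$. The midpoint of a longest edge has variance $d(M)^2/4$.

**Lemma A.1** *Consider a chain of simplices starting at $M_0$, each a child of the preceding one. If every splitting point has variance at least $c>0$, the chain contains fewer than $N\lceil d(M_0)^2/c\rceil$ bisections.*

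**Proof:** Diameters are positive and nonincreasing along the chain. It therefore suffices to show that any stretch containing $N$ bisections lowers the squared diameter by at least $c$.

Let the stretch start at a simplex of diameter $d$. Call its $N+1$ vertices *old*, and all points inserted later *new*. By (11), every edge with a new endpoint has squared length at most $d^2-c$.

Suppose the squared diameter stays above $d^2-c$. Then each bisection cuts an edge with two old endpoints and discards one of them. After $N$ bisections at most one old vertex remains, so every edge has a new endpoint. This is a contradiction. ■

**Proof of Theorem 4.1:** (a) A selected simplex $M$ satisfies $f(Z(M))\ge\nu_k>0\ge\beta(M)$. Since $f=\phi_M$ whenever $\zeta$ is a vertex, $\omega(M)$ is not a vertex, and the split is well defined.

The assertion about Step 2 is immediate. If $Z$ is a zero with $\zeta\in M$, then

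$$\operatorname{Tr}Z_1+\min_ig(u^i)\le\phi_M(Z)\le f(Z)=0 .$$

So $Z$ is feasible in (9) and $\beta(M)\le0$. The list therefore always retains a simplex containing $\zeta$, and Step 4 cannot stop the algorithm.

(b) By uniform continuity, $g(\zeta)-g(\zeta')\le\varepsilon/2$ whenever $|\zeta-\zeta'|\le\delta$, for some $\delta>0$. Any $\kappa>(\max_{M_0}g-\min_{M_0}g)/\delta^2$ then satisfies (10).

Let $M$ be a selected simplex with $f(Z(M))\ge\varepsilon$, and write $\omega=\omega(M)=\sum_i\lambda_iu^i$. Since $\beta(M)\le0$,

$$\varepsilon\le f(Z(M))-\beta(M)=\sum_i\lambda_i\big(g(\omega)-g(u^i)\big)\le\varepsilon/2+\kappa\,\sigma(M,\omega).$$

Hence $d(M)^2\ge\sigma(M,\omega)\ge\varepsilon/(2\kappa)$. Whether $M$ is bisected or split at $\omega$, its splitting point has variance at least $c=\varepsilon/(8\kappa)$.

Suppose that all simplices selected so far have $f(Z(M))\ge\varepsilon$. By Lemma A.1, no chain built so far contains $m$ bisections. Every selected simplex therefore has generation less than $\pi_m$. There are at most $\sum_{t<\pi_m}(N+1)^t<(N+1)^{\pi_m}$ such simplices, and each is selected at most once. This proves (b).

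(c) In an infinite run the numbers $f(Z(M_k))$ are positive, and by (b) their infimum is $0$. The points $Z(M_k)$ lie in the compact set $\mathcal X_0$, on which $f$ is continuous. A subsequence therefore converges to a zero.

Finally, $\nu_k$ is nonincreasing and $0<\nu_k\le f(Z(M_k))$, so $\nu_k\to0$. Since $\mathcal X$ is closed and $f$ is continuous on it, every accumulation point of the incumbents is a zero. ■
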